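# On the Smoothness Threshold of the Milstein Method for Free Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlüchtermann and Wibmer obtained strong order $\gamma=1$ for Milstein-type methods for free stochastic differential equations (fSDEs) with coefficients in the Wiener class $W_3(\mathbb R)$. We show that the threshold for this order lies at one derivative, whereas in the commutative theory it lies at two. Throughout, the coefficients are bounded and Lipschitz, the start value is any bounded self-adjoint operator, and the noise may degenerate. The iterated integrals are either exact or computed on a subgrid whose mesh is the squared step size.

For $C^{1,\alpha}$ coefficients with any $\alpha>0$, the Milstein method on uniform grids has order $\gamma=1$ in $L_p(\varphi)$, $1\le p\le\infty$. For Lipschitz coefficients, its squared $L_2(\varphi)$ error on any grid of $[0,1]$ is at most $C\sum_k(t_{k+1}-t_k)^3/t_{k+1}$. An explicit driftless equation gives the matching lower bound on every grid, for every martingale method whose steps are quadratic in the noise. The exact worst-case $L_2(\varphi)$ rate of the Milstein method with $L$ steps is therefore $\sqrt{\log L}/L$ on uniform grids and $1/L$ on suitably graded ones. On uniform grids, order one fails for $p\ge2$ even for a coefficient that is $C^1$ and locally operator Lipschitz.

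**AMS Codes** 46L54, 47A55, 60H35, 65C30

## 1 Introduction

The stochastic calculus of Biane and Speicher [5] gives a meaning to equations
$$dX_t=a(X_t)\,dt+\sum_{i=1}^d b^i(X_t)\,dW_t\,c^i(X_t),\tag{1.1}$$
in which $W$ is a free Brownian motion and $X_t$ is a self-adjoint operator. They describe large-size limits of matrix diffusions. Kargin [10] proved local existence and uniqueness for locally operator Lipschitz coefficients.

Their numerical analysis began with the Euler–Maruyama method [17] and the theta methods [15], both of strong order $\gamma=1/2$. Schlüchtermann and Wibmer [18] then derived the Milstein term from an Itô–Taylor expansion. Their Theorem 6.1 states order $\gamma=1$ in operator norm for consistent approximations of this term, when the coefficients lie in $W_3(\mathbb R)\subset C^3(\mathbb R)$. More recently, order one in $L_2(\varphi)$ was proved for an implicit method for the free Cox–Ingersoll–Ross equation [14], whose coefficients are analytic near the spectrum of the solution. We are not aware of a first-order result for the free Milstein method with fewer than three derivatives.

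This paper asks how many derivatives are needed. The commutative theory suggests two. There the Milstein method has order $(1+\alpha)/2$ for a $C^{1,\alpha}$ diffusion coefficient, $0<\alpha<1$. In general no method using the Brownian motion at fixed times does better [8, Theorem 1 and Section 3].

In the free setting the answer is one derivative. For bounded Lipschitz coefficients, any bounded self-adjoint start value and $L$ steps on $[0,1]$, we prove the following without any ellipticity assumption.

- For $C^{1,\alpha}$ coefficients, $\alpha>0$, the operator norm error on the uniform grid is $O(1/L)$ (Theorem 6.1).
- With no further smoothness, the $L_2(\varphi)$ error is $O(\sqrt{\log L}/L)$ on the uniform grid and $O(1/L)$ on the grid $t_k=(k/L)^2$ (Theorem 7.1).
- For a driftless equation with coefficient $1+\varepsilon|x|$ near the spectrum, Theorem 7.1 is attained on every grid. No martingale method with steps quadratic in the noise does better (Theorem 8.2).
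- Theorem 6.1 fails for a coefficient that is $C^1$ and locally operator Lipschitz (Corollary 8.4).

As in [18], orders refer to the step size, and we do not study the cost of simulating iterated integrals. Methods that evaluate the coefficients anew inside each step are in general not quadratic in the noise, so Theorem 8.2 does not cover them.

The difference from the commutative case has a simple heuristic explanation. A classical increment of duration $h$ probes a coefficient on the length scale $\sqrt h$. A free increment has norm $2\sqrt h$, but it mainly mixes spectral subspaces whose distance is about $h$ times the spectral density; compare the transition kernels in [4]. To turn this into a proof we establish two tools. One is a bound on the spectral density of $X_t$ that remains valid for degenerate noise. The other is a refinement of the free Burkholder–Gundy inequality.

Sections 2 and 3 contain the preliminaries and these two tools. Section 4 collects lemmas on divided differences, and Section 5 defines the method. The upper bounds are proved in Sections 6 and 7. Section 8 gives the lower bound and the examples.

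## 2 Preliminaries – Free Stochastic Calculus

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$, a filtration $(\mathcal A_t)$ and a free Brownian motion $W$. We write $\|\cdot\|_p$ for the norm of $L_p(\varphi)$ and $\|\cdot\|=\|\cdot\|_\infty$.

For $X,Y\in\mathcal A^{sa}$, left multiplication by $X$ and right multiplication by $Y$ commute on $L_2(\varphi)$. Hence there is a probability measure $\pi_{X,Y}$ on $\mathbb R^2$ with $\int f(x)g(x')\,d\pi_{X,Y}=\varphi(f(X)g(Y))$. Expanding the square gives, for real locally bounded Borel functions $\psi,f$,
$$\int\psi(x)\,(f(x)-f(x'))^2\,d\pi_{X,Y}=\varphi\big(\psi(X)(f(X)-f(Y))^2\big).\tag{2.1}$$
In particular $\|f(X)-f(Y)\|_2\le\operatorname{Lip}(f)\|X-Y\|_2$.

### 2.1 Stochastic Integration

For a bounded Borel kernel $k$ on $\mathbb R^2$ put
$$k[X,Y]=k(X\otimes1,1\otimes Y)\in\mathcal A\,\bar\otimes\,\mathcal A^{op},\qquad k[X]=k[X,X].$$
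With the convention $(A\otimes B)\#V=AVB$, adapted biprocesses satisfy the Itô isometry and the Burkholder–Gundy inequality [5, Section 3]:
$$\Big\|\int U_t\#dW_t\Big\|_2^2=\int\|U_t\|_2^2\,dt,\qquad \Big\|\int U_t\#dW_t\Big\|^2\le8\int\|U_t\|^2\,dt.\tag{2.2}$$
By Kaplansky's density theorem, this includes piecewise constant integrands $k[X]$ with $k$ merely bounded and Borel.

Call $U$ *symmetric* if it is fixed by the conjugate-linear map $A\otimes B\mapsto B^*\otimes A^*$. This holds for $k[X]$ when $k$ is real and symmetric. Suppose $U$ is symmetric, adapted and norm-continuous with values in $\mathcal A\otimes_{\min}\mathcal A^{op}$. Then $M_t=\int_0^tU\#dW$ is self-adjoint. For $f\in C^2$ the traced Itô formula [13, Theorem 3.5.3 and Remark 3.5.4] reads
$$\frac d{dt}\varphi(f(M_t))=\frac12\int\frac{f'(x)-f'(y)}{x-y}\,\nu_t(dx,dy),\tag{2.3}$$
where $\nu_t$ is the positive measure defined by $\int k\,d\nu_t=(\varphi\otimes\varphi)(U_t^*k[M_t]U_t)$.

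### 2.2 A Refined Burkholder–Gundy Inequality

Define the row norm by $\|U\|_{\rm row}=\|(\mathrm{id}\otimes\varphi)(UU^*)\|^{1/2}$. For a kernel concentrated near the diagonal it is much smaller than $\|U\|$.

**Lemma 2.1.** *Let $U$ be as in (2.3) on an interval of length $h$. Suppose that $\|U_t\|_{\rm row}\le\epsilon$ and $\|U_t\|\le2^{q/2}\epsilon$ for all $t$, where $\epsilon>0$ and $q\ge2$. Then*
$$\Big\|\int U_t\#dW_t\Big\|\le8\epsilon\sqrt{qh}.$$

*Proof.* By scaling, assume that the interval is $[0,1]$ and $\epsilon^2=q$. Let $m_t$ be the distribution of $M_t$. The measure $\nu_t$ is symmetric, its marginals are at most $q\,m_t$, and $\nu_t\le q2^q\,m_t\otimes m_t$.

Put $\phi_t(\lambda)=\varphi(e^{\lambda M_t})$ for $\lambda\ge0$. By (2.3) and symmetry,
$$\partial_t\phi_t(\lambda)=\lambda\int_0^{\lambda/2}\!\!\int e^{\theta x+(\lambda-\theta)y}\,d\nu_t\,d\theta .$$
We bound the inner integral once by Hölder's inequality and the marginals, and once by the product measure. This gives $\partial_t\phi_t\le\Gamma\phi_t$, where
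$$\Gamma\phi(\lambda)=q\lambda\int_0^{\lambda/2}\min\{\phi(\lambda),\,2^q\phi(\theta)\phi(\lambda-\theta)\}\,d\theta .$$

Let $\psi_t(\lambda)=e^{q\lambda(1+7t)}(1+\lambda)^{-q}$. Then $\psi_0\ge1=\phi_0$. For $\theta\le\lambda/2$ we have $\psi_t(\theta)\psi_t(\lambda-\theta)\le(2/(1+\theta))^q\psi_t(\lambda)$. Therefore
$$\Gamma\psi_t\le q\lambda\psi_t\int_0^\infty\min\Big\{1,\Big(\frac4{1+\theta}\Big)^q\Big\}\,d\theta\le7q\lambda\psi_t=\partial_t\psi_t .$$
On positive continuous functions on $[0,\lambda_0]$, the map $\Gamma$ preserves order and is Lipschitz on bounded sets. Gronwall's inequality for $\sup_{\lambda\le\lambda_0}(\phi_t-\psi_t)_+$ now gives $\phi\le\psi$. Thus $\varphi(e^{\lambda M_1})\le e^{8q\lambda}$ for all $\lambda\geq 0$, which forces $M_1\le8q$. The same argument applies to $-M_1$. ∎

For general free martingales, the square function inequality fails in operator norm [9, Section 4]. The factor $\sqrt q$ plays the role of $\sqrt{\log n}$ in the inequality for $n\times n$ matrix martingales in [11].

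## 3 Free Stochastic Differential Equations and Their Spectral Distribution

We work on $[0,1]$ under the following **standing assumptions**. The start value $X_0$ belongs to $\mathcal A_0^{sa}$. The functions $a,b^i,c^i:\mathbb R\to\mathbb R$ are bounded and Lipschitz. The kernel
$$\sigma(x,y)=\sum_{i=1}^d b^i(x)c^i(y)$$
is symmetric, which makes the noise self-adjoint. We put $s(x)=|\sigma(x,x)|$. Constants $C$ depend only on the equation and $\|X_0\|$.

By (2.1) and (2.2), the Picard iteration for (1.1) converges in $L_2(\varphi)$ and the solution is unique. All iterates satisfy
$$\|X_u-X_t\|\le C\sqrt{|u-t|}.\tag{3.1}$$
So does the solution, because operator norm balls are closed in $L_2(\varphi)$.

Let $\mu_t$ be the distribution of $X_t$, and let $g^{[m]}$ denote divided differences. For smooth $g$, the free Itô formula [5, Proposition 4.3.4], [13, Theorem 4.3.4] takes the form
$$dg(X_t)=\sigma_g[X_t]\#dW_t+(\mathcal L_tg)(X_t)\,dt,\tag{3.2}$$
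where
$$\sigma_g=g^{[1]}\sigma,\qquad \mathcal L_tg(x)=a(x)g'(x)+\int g^{[2]}(x,x,y)\,\sigma(x,y)^2\,\mu_t(dy).$$

For additive noise, bounds on the density of $\mu_t$ go back to [3] and [6]. A priori bounds for smooth solutions of Dyson-type equations are given in [2, Section 4]. We need a version in which $\sigma$ is only Lipschitz and may vanish.

**Theorem 3.1.** *Under the standing assumptions, for all $E\in\mathbb R$, $r>0$ and $0<t\le1$,*
$$s(E)^2\,\mu_t([E-r,E+r])\le\frac{Cr}{\sqrt t}.$$

*Proof. Step 1: the Cauchy transform.* For $z=E+i\eta$ with $\eta>0$, write $s=s(E)$ and
$$G=\int\frac{\mu_t(dx)}{x-z},\qquad v=\operatorname{Im}G\le\frac1\eta,\qquad J=\int\frac{\mu_t(dx)}{|x-z|}.$$
Taking the trace in (3.2) gives
$$\partial_tG=\int\frac{F(x)}{(x-z)^2}\,\mu_t(dx),\qquad F(x)=-a(x)+\int\frac{\sigma(x,y)^2}{y-z}\,\mu_t(dy).$$
Since $\sigma$ is bounded and Lipschitz,
$$|\sigma(x,y)^2-\sigma(E,y)^2|\le C|x-E|\,(s+|x-E|+|y-E|),$$
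$$\tfrac12s^2-C|y-E|^2\le\sigma(E,y)^2\le2s^2+C|y-E|.$$
The first line gives $|F(x)-F(E)|\le C|x-E|(1+sJ+|x-E|J)$, and hence
$$|\partial_tG-F(E)\partial_zG|\le C(J+sJ^2).$$
The second gives $|F(E)|\le C(1+s^2J)$ and $\operatorname{Im}F(E)\ge\frac12s^2v-C\eta$. As $\partial_zG=\partial_\eta v+i\partial_Ev$, we obtain
$$\partial_tv\le\operatorname{Im}F(E)\,\partial_\eta v+C(1+s^2J)|\partial_Ev|+C(J+sJ^2).\tag{3.3}$$

*Step 2: a barrier.* Let $0<\kappa\le1$ be small; the constants below do not depend on $\kappa$. Put
$$\lambda=\kappa\sqrt t\,s(E)^2,\qquad Q=\lambda v+\sqrt{\eta/\lambda}.$$
We claim that $Q<3$ on $D=\{(t,E,\eta):\eta_0\le\eta\le\lambda\}$, for every $\eta_0>0$. This proves the theorem. Indeed, for $r\le\lambda$ it gives
$$\mu_t([E-r,E+r])\le2r\,v(E+ir)\le6r/\lambda,\tag{3.4}$$
and for $r>\lambda$ the resulting bound is trivial.

Suppose the claim fails. The set $D\cap\{Q\ge3\}$ is compact, since $v\to0$ uniformly as $|E|\to\infty$. Choose a point of this set with minimal $t$. Since $Q\le2$ when $\eta=\lambda$, this point has $A:=\sqrt{\lambda/\eta}>1$. By continuity and minimality, $Q=3$ there and $Q\le3$ on the whole time slice of $D$. At the chosen point we therefore have
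$$\partial_tQ\ge0,\qquad\partial_\eta Q\le0,\qquad2\le\lambda v\le3,$$
and $Q$ has a local maximum in $E$. Near $E$, the function $\log\lambda$ has Lipschitz constant at most $C/s$. Consequently
$$\partial_\eta v\le-\frac A{2\lambda^2},\qquad|\partial_Ev|\le\frac C{\lambda s}.$$
At this time the bound $\mu_t([E-r,E+r])\le 6r/\lambda$ holds for all $r\ge\eta$. Summing over dyadic shells gives $J\le C(1+\log A)/\lambda\le C\sqrt A/\lambda$. Since $s^2/\lambda\ge1/\kappa$, we also have $\operatorname{Im}F(E)\ge s^2/(2\lambda)$ for small $\kappa$.

Insert these bounds into (3.3), and use $\lambda\le\kappa s^2\le C\kappa s$. For small $\kappa$,
$$\partial_tv\le-\frac{s^2A}{4\lambda^3}+\frac{CsA}{\lambda^2}\le-\frac{s^2}{8\lambda^3}.$$
It follows that
$$\partial_tQ\le\lambda\,\partial_tv+\frac3{2t}\le-\frac1{8\kappa^2s^2t}+\frac3{2t}.$$
As $s$ is bounded, this is negative for small $\kappa$, a contradiction. ∎

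We record the form in which the theorem is used. Let $0<t\le u\le1$ and $\omega=t^{-1/2}$. On $\{s>0\}$, the measure $\mu_u$ has a density $\rho_u$ with $s^2\rho_u\le C\omega$.

Let $w(x,y)$ be any of $s(x)^2$, $s(y)^2$ and $\sigma(x,y)^2$. Since $w\le2s(x)^2+C\min(1,|x-y|)$, we have
$$\int_{|y-x|\le r}w\,\mu_u(dy)\le C\min(1,\omega r).$$
Summation over dyadic shells yields, uniformly in $x$,
$$\int\frac{w(x,y)\,\mu_u(dy)}{(|x-y|+r)^\beta}\le C\min(\omega,1/r)\cdot\begin{cases}1+\log(1/r),&\beta=1,\ 0<r\le1,\\ r^{1-\beta},&\beta\in\{3/2,2\},\ r>0.\end{cases}\tag{3.5}$$

## 4 Divided Differences and Operator Integrals

For a smooth real function $g$ we write $g_x(y)=g^{[1]}(x,y)$. Given a scale $r>0$, we write $\langle x\rangle=|x|+r$.

**Lemma 4.1.** *If $|g^{(m)}|\le Ar^{1-m}$ for $m=1,2,3$, then*
$$|g_x^{[1]}(y,z)|=|g^{[2]}(x,y,z)|\le\frac{CA}{\langle x-y\rangle+\langle y-z\rangle},\qquad|g_x^{[2]}(y,y,z)|\le\frac{CA}{\langle x-y\rangle\langle y-z\rangle}.$$

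*Proof.* We have $|g^{[m]}|\le Ar^{1-m}$, and also $|g^{[2]}|\le2A/\operatorname{diam}\{x,y,z\}$. This proves the first bound.

If $|y-z|\ge r$, apply the first bound to
$$g_x^{[2]}(y,y,z)=g^{[3]}(x,y,y,z)=\frac{g^{[2]}(x,y,y)-g^{[2]}(x,y,z)}{y-z}.$$
The case $|x-y|\ge r$ is symmetric. In the remaining case use $|g^{[3]}|\le Ar^{-2}$. ∎

The next lemma allows us to freeze $\sigma$ on the diagonal.

**Lemma 4.2.** *Write $\sigma_g(x,y)=\sigma(x,x)g_x(y)+\tilde g_x(y)$. For $X,Y\in\mathcal A^{sa}$ and $p\in\{2,\infty\}$,*
$$\|\tilde g_x(X)-\tilde g_x(Y)\|_p\le C\|g(X)-g(Y)\|_p+C\|g'\|_\infty\big(\|\sigma(x,X)-\sigma(x,Y)\|_p+\|X-Y\|_p\big).$$

*Proof.* Let $P(y)=g(y)-g(x)$ and $Q(y)=\sigma(x,y)-\sigma(x,x)$. Let $\hat P,\hat Q$ be their quotients by $y-x$, with value $0$ at $y=x$. Then $\tilde g_x=\hat PQ=P\hat Q$, $|\hat P|\le\|g'\|_\infty$ and $|\hat Q|\le C$. Writing $X-Y=(X-x)-(Y-x)$ and multiplying out, we find
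$$\tilde g_x(X)-\tilde g_x(Y)=(P(X)-P(Y))\hat Q(Y)+\hat P(X)(Q(X)-Q(Y))-\hat P(X)(X-Y)\hat Q(Y).\qquad∎$$

The following representation is the one behind Peller's estimates [16], [1]. For Bernstein's inequality, the Lebesgue constants and Jackson's theorem we refer to [21].

**Lemma 4.3.** *Let $g$ be a trigonometric polynomial of degree at most $N\geq 1$ with $|g|\le1$, and let $\ell=1+\log N$. Then*
$$g_x(y)=\int_{-N}^Np_\theta(y)\,e^{i\theta x}\,d\theta,\qquad|p_\theta^{(m)}|\le C\ell N^m\quad(0\le m\le3).\tag{4.1}$$
*For $X,Y\in\mathcal A^{sa}$ and $\delta=\|X-Y\|$,*
$$\|g(X)-g(Y)\|\le CN\ell\delta,\quad\|p_\theta(X)-p_\theta(Y)\|^2\le CN\ell^3\delta,\quad\|g^{[1]}[X]-g^{[1]}[Y]\|\le CN^3\delta.\tag{4.2}$$

*Proof.* The divided difference of $e^{iny}$ is $i\int_0^ne^{i(n-\theta)y}e^{i\theta x}d\theta$. Hence (4.1) holds with
$$p_\theta(y)=i\operatorname{sgn}(\theta)\,e^{-i\theta y}\sum_{n:\ n/\theta>1}\hat g(n)e^{iny}.$$
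The sum is bounded by $C\ell$ by the estimate for the Lebesgue constants. Bernstein's inequality then bounds the derivatives.

The identity $g(X)-g(Y)=\int p_\theta(X)(X-Y)e^{i\theta Y}d\theta$ gives the first bound in (4.2). Applying that bound to the sum above gives $\|p_\theta(X)-p_\theta(Y)\|\le C\ell\min(1,N\ell\delta)$, which implies the second. The third follows term by term from $\|e^{i\theta X}-e^{i\theta Y}\|\le|\theta|\delta$ and $|\hat g(n)|\le1$. ∎

## 5 Numerical Approximation, the Milstein Method

Let $0=t_0<\dots<t_L=1$ and $h_k=t_{k+1}-t_k$. For a coefficient $f$, set $f^{[1]}(x,x)=f'(x)$ at points where all coefficients are differentiable, and $f^{[1]}(x,x)=0$ elsewhere.

**Definition 5.1.** Put $\bar X_0=X_0$. For $t_k\le u\le t_{k+1}$ write
$$\bar f=f(\bar X_k),\qquad D_uf=\sigma_f[\bar X_k]\#(W_u-W_{t_k}).$$
The *free Milstein method* is
$$\bar X_{k+1}=\bar X_k+\bar a\,h_k+\sum_{i=1}^d\int_{t_k}^{t_{k+1}}\big(\bar b^i\otimes\bar c^i+D_ub^i\otimes\bar c^i+\bar b^i\otimes D_uc^i\big)\#dW_u .$$
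In its *subdivided version*, $D_u$ is replaced by $D_{\tau(u)}$. Here $\tau(u)\le u$ is the preceding point of a subdivision of $[t_k,t_{k+1}]$ with mesh at most $h_k^2$.

This is the Itô–Taylor truncation of [18, Section 6.1]. The subdivided version uses finitely many increments of $W$. All results below hold for both versions. By (2.2) and the symmetry of $\sigma$, the $\bar X_k$ are self-adjoint, $\|D_uf\|\le C\sqrt{h_k}$, and $\|\bar X_k\|\le C$ on every grid.

For $t\le u$ and $Y\in\mathcal A_t^{sa}$ define the remainder
$$R_f(t,u,Y)=f(X_u)-f(Y)-\sigma_f[Y]\#(W_u-W_t).$$

**Lemma 5.2.** *Let $p\in\{2,\infty\}$, $\delta_k=\|X_{t_k}-\bar X_k\|_p$ and $\beta_k\ge h_k$. Suppose that*
$$\|R_f(t_k,u,\bar X_k)\|_p\le C(\delta_k+\beta_k)$$
*for all coefficients $f$, all $k$ and all $u\in[t_k,t_{k+1}]$. Then $\max_n\delta_n^2\le C\sum_kh_k\beta_k^2$.*

*Proof.* Abbreviate the remainder by $R_uf$. Since $\int_{t_k}^{t_{k+1}}D_ua\,du=\int_{t_k}^{t_{k+1}}(t_{k+1}-u)\,\sigma_a[\bar X_k]\#dW_u$, we have
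$$X_{t_n}-\bar X_n=\int_0^{t_n}R_ua\,du+\int_0^{t_n}V_u\#dW_u,$$
where on the $k$th step
$$V_u=(t_{k+1}-u)\sigma_a[\bar X_k]+\sum_i\Big(R_ub^i\otimes c^i(X_u)+(\bar b^i+D_ub^i)\otimes R_uc^i+D_ub^i\otimes D_uc^i\Big).$$
Thus $\|V_u\|_p\le C(\delta_k+\beta_k)$. Subdivision changes $V_u$ by $O(h_k)$ in norm. By (2.2), $\delta_n^2\le C\sum_{k<n}h_k(\delta_k^2+\beta_k^2)$, and the discrete Gronwall inequality finishes the proof. ∎

## 6 Strong Order $\gamma=1$ in $L_p(\varphi)$ for $C^{1,\alpha}$ Coefficients

**Theorem 6.1.** *In addition to the standing assumptions, let the coefficients have locally $\alpha$-Hölder derivatives for some $\alpha\in(0,1)$. Then on the uniform grid*
$$\max_k\|X_{t_k}-\bar X_k\|_p\le C/L\qquad(1\le p\le\infty).$$

After rescaling the space variable, we may assume that all $X_t$ and $\bar X_k$ have norm at most $1$. On $[-1,1]$ each coefficient agrees with a $2\pi$-periodic $C^{1,\alpha}$ function. By Jackson's theorem it has an expansion
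$$f=\sum_{N=1,2,4,\dots}\lambda_Ng_N,\qquad|\lambda_N|\le CN^{-1-\alpha},\tag{6.1}$$
with real trigonometric polynomials $g_N$ of degree at most $N$ and $|g_N|\le1$. The series converges in $C^1$. By (4.2), the coefficients are operator Lipschitz on $[-1,1]$.

A Taylor expansion bounds the remainder of $g_N$ over a step of length $h$ by about $N^2h$. The next lemma replaces one factor $N$ by the density bound of Theorem 3.1.

**Lemma 6.2.** *In this setting, let $g$ be a real trigonometric polynomial of degree at most $N$ with $|g|\le1$. Let $0<h\le 1$, $0<t\le u\le\min(t+h,1)$, and $Y\in\mathcal A_t^{sa}$ with $\|Y\|\le1$. Put $\ell=1+\log N$ and $\Omega=\min(N,t^{-1/2})$. Then*
$$\|R_g(t,u,Y)\|\le CN\ell^2\big(\Omega h+\|X_t-Y\|\big).$$

*Proof.* We use the scale $r=1/N$ and put $\Lambda=N\Omega\ell$. Lemma 4.1 applies with $A=N$. All times $v,\tau$ below lie in $[t,u]$.

*Step 1: increments.* Let $p$ be smooth with $|p^{(m)}|\le N^m$ for $0\le m\le3$. We show that
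$$|\mathcal L_vp|\le C\Lambda,\qquad\|p(X_v)-p(X_t)\|^2\le C\Lambda h.\tag{6.2}$$
We may take $p$ real. The first bound follows from Lemma 4.1 and (3.5).

Since $|p^{[1]}(x,y)|\le C/\langle x-y\rangle$, (3.5) gives $\|\sigma_p[X_v]\|_{\rm row}^2\le CN\Omega$. Also $\|\sigma_p[X_v]\|\le CN$. Lemma 2.1 with $q=C\ell$ therefore bounds the martingale part of (3.2) by $C\sqrt{\Lambda h}$. The drift part is at most $C\Lambda h$. This proves (6.2) when $\Lambda h\le1$. Otherwise it follows from $|p|\le1$.

*Step 2: the row norm of a difference.* Write $X=X_t$, and let $Z\in\mathcal A^{sa}$ with $\|Z\|\le1$. Put $\Delta(x)=\sigma_g(x,X)-\sigma_g(x,Z)$. Split
$$\sigma_g[X]-\sigma_g[Z]=\big(\sigma_g[X,X]-\sigma_g[Z,X]\big)+\big(\sigma_g[Z,X]-\sigma_g[Z,Z]\big).$$
In each bracket one tensor leg lies in a commutative algebra, and the fibre over a spectral point $x$ of that leg is $\Delta(x)$. Hence
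$$\|\sigma_g[X]-\sigma_g[Z]\|_{\rm row}\le\Big\|\int\Delta(x)^2\,\mu_t(dx)\Big\|^{1/2}+\sup_x\|\Delta(x)\|_2 .$$
By Lemma 4.2 and (4.2),
$$\|\sigma_g[X]-\sigma_g[Z]\|_{\rm row}^2\le C\big(S_1+S_2+N^2\ell^2\|X-Z\|^2\big),\tag{6.3}$$
where
$$S_1=\Big\|\int s(x)^2\,(g_x(X)-g_x(Z))^2\,\mu_t(dx)\Big\|,\qquad S_2=\sup_xs(x)^2\|g_x(X)-g_x(Z)\|_2^2 .$$

We estimate $S_1$ by the usual large sieve argument. For a unit vector $\xi$ let $\Psi(x)=(g_x(X)-g_x(Z))\xi$. Partition $\mathbb R$ into intervals $I$ of length $r$. On each of them,
$$\int_Is^2\,d\mu_t\le C\Omega r,\qquad\sup_I\|\Psi\|^2\le\frac2r\int_I\|\Psi\|^2dx+2r\int_I\|\Psi'\|^2dx .$$
Sum over $I$ and apply Plancherel's theorem to (4.1). This gives
$$S_1\le CN\Omega\,\sup_\theta\|p_\theta(X)-p_\theta(Z)\|^2.\tag{6.4}$$

*Step 3: the case $Z=X_v$.* Apply (6.2) to $p_\theta/(C\ell)$. Then (6.4) gives $S_1\le C\ell\Lambda^2h$.

For $S_2$ we apply (3.2) to $g_x$. Lemma 4.1 and (3.5) give
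$$|g_x^{[1]}(y,z)|^2\le\frac{CN^2}{\langle x-y\rangle\langle y-z\rangle},\qquad|\mathcal L_\tau g_x(y)|\le\frac{C\Lambda}{\langle x-y\rangle}.$$
Using (3.5) again, we obtain
$$s(x)^2\|\sigma_{g_x}[X_\tau]\|_2^2\le C\Lambda^2,\qquad s(x)^2\|(\mathcal L_\tau g_x)(X_\tau)\|_2^2\le C\Lambda^3 .$$
Hence $S_2\le C(\Lambda^2h+\Lambda^3h^2)$. The bound $|g_x(y)|\le C/\langle x-y\rangle$ also gives $S_2\le C\Lambda$. Using the former when $\Lambda h\le1$ and the latter otherwise, we get $S_2\le C\Lambda^2h$. With (6.3) and (3.1),
$$\|\sigma_g[X_t]-\sigma_g[X_v]\|_{\rm row}^2\le CN^2\ell^3\Omega^2h.\tag{6.5}$$

*Step 4: the case $Z=Y$.* Put $\delta=\|X_t-Y\|$. By (6.4) and (4.2), $S_1\le CN^2\ell^3\Omega\delta$.

For $S_2$ we integrate the square of
$$|g_x(y)-g_x(y')|\le CN\min\big(1,\,|y-y'|/\langle x-y\rangle\big)$$
against $\pi_{X_t,Y}(dy,dy')$. Where $\langle x-y\rangle\le\delta$ we use the first entry of the minimum. Elsewhere we use the second entry and the bound $\int\psi(y)|y-y'|^2d\pi_{X_t,Y}\le\delta^2\int\psi\,d\mu_t$ for $\psi\ge0$, which follows from (2.1). Then (3.5) gives
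$$S_2\le CN^2\delta^2\sup_x\int\frac{s(x)^2\,\mu_t(dy)}{(|x-y|+\max(r,\delta))^2}\le CN^2\Omega\delta .$$
Note that nothing about the distribution of $Y$ has been used. Since $\Omega\delta\le\Omega^2h+\delta^2/h$, (6.3) yields
$$\|\sigma_g[X_t]-\sigma_g[Y]\|_{\rm row}^2\le CN^2\ell^3(\Omega^2h+\delta^2/h).\tag{6.6}$$

*Step 5: conclusion.* With $U_v=\sigma_g[X_v]-\sigma_g[Y]$, formula (3.2) gives
$$R_g(t,u,Y)=g(X_t)-g(Y)+\int_t^u(\mathcal L_vg)(X_v)\,dv+\int_t^uU_v\#dW_v .$$
By (4.2) and (6.2), the terms before the stochastic integral are at most $CN\ell(\delta+\Omega h)$. By (6.5) and (6.6),
$$\|U_v\|_{\rm row}\le\epsilon:=CN\ell^{3/2}\big(\Omega\sqrt h+\delta/\sqrt h\big).$$
By (4.2) and (3.1), $\|U_v\|\le CN^3(\sqrt h+\delta)\le CN^2\epsilon$. Lemma 2.1 with $q=C\ell$ completes the proof. ∎

*Proof of Theorem 6.1.* It suffices to treat $p=\infty$. Let $h=1/L$. For $k\ge1$, sum Lemma 6.2 over (6.1), using $\Omega\le N^{\alpha/2}t^{-1/2+\alpha/4}$. Since $\sum_NN^{-\alpha/2}\ell^2<\infty$ over dyadic $N$, the hypothesis of Lemma 5.2 holds with $\beta_k=h\,t_k^{-1/2+\alpha/4}$. For $k=0$ it holds with $\beta_0=\sqrt h$, by (3.1) and the operator Lipschitz property. Finally,
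$$\sum_kh\beta_k^2\le h^2\Big(1+\int_0^1t^{-1+\alpha/2}dt\Big)\le Ch^2.\qquad∎$$

**Remark 6.3.** Suppose a norm-continuous solution exists on $[0,1]$, and the coefficients are $C^{1,\alpha}$ only on an open set containing its spectra. Then the conclusion still holds for large $L$. Multiply all coefficients by one cutoff that equals $1$ near these spectra. By the theorem, the modified scheme has its spectra in the region where the cutoff equals $1$, so it coincides with the original scheme.

## 7 Lipschitz Coefficients

**Theorem 7.1.** *Under the standing assumptions alone, on every grid,*
$$\max_n\|X_{t_n}-\bar X_n\|_2^2\le C\sum_{k=0}^{L-1}\frac{h_k^3}{t_{k+1}}.$$
*The sum is at most $(1+\log L)/L^2$ for $t_k=k/L$, and at most $8/L^2$ for $t_k=(k/L)^2$.*

Here we cannot afford any logarithmic loss, so we need cancellation between scales. For Lipschitz $g$ let
$$K(x,y)=\frac{g(x)-g(y)}{(x-y)^2},\qquad T_\varepsilon q(x)=\int_{|x-y|>\varepsilon}K(x,y)q(y)\,dy .$$
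Calderón's theorem [7] states that $T_\varepsilon$ has norm at most $C_p\operatorname{Lip}(g)$ on $L_p(\mathbb R)$ for $1<p<\infty$, uniformly in $\varepsilon$. We combine it with the symmetrization method of Melnikov and Verdera [12], [19].

**Lemma 7.2.** *Let $0<t\le v,\tau\le1$ and $\omega=t^{-1/2}$. Let $g$ be smooth with $|g'|\le1$, and put $H_\varepsilon(x)=\int_{|x-y|>\varepsilon}\frac{\sigma(x,y)^2}{x-y}\mu_v(dy)$. Then*
$$\int|H_\varepsilon|^2\,d\mu_v+\int|\mathcal L_vg|^2\,d\mu_v\le C\omega^2,\tag{7.1}$$
$$\iiint g^{[2]}(x,y,z)^2\,s(x)^2\sigma(y,z)^2\,\mu_\tau(dx)\mu_v(dy)\mu_v(dz)\le C\omega^2.\tag{7.2}$$

*Proof.* We have $\sigma(x,y)^2=s(x)s(y)+O(|x-y|)$ and $|K|\le1/|x-y|$. Hence
$$\int_{|x-y|>\varepsilon}K(x,y)\,\sigma(x,y)^2\,\mu_v(dy)=s(x)\,T_\varepsilon(s\rho_v)(x)+O(1).$$
Using $s^2\rho_v\le C\omega$ twice, we get
$$\int s^2|T_\varepsilon(s\rho_v)|^2\,d\mu_v\le C\omega\int s^2\rho_v^2\,dx\le C\omega^2.$$
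The choice $g(x)=x$ gives the bound for $H_\varepsilon$. Since $g^{[2]}(x,x,y)=g'(x)/(x-y)-K(x,y)$, letting $\varepsilon\to0$ gives the bound for $\mathcal L_vg$. The diagonal contributes nothing, because $s$ vanishes at every atom of $\mu_v$.

For (7.2), note that
$$s(x)^2\sigma(y,z)^2\le C\big(s(x)s(y)s(z)\big)^{4/3}+C\operatorname{diam}\{x,y,z\}^2.$$
The last term contributes at most $C$. Put $q=s^{4/3}(\rho_v+\rho_\tau)$, so that $\int q^3dx\le C\omega^2$. It remains to show
$$\iiint(g^{[2]})^2\,q(x)q(y)q(z)\,dx\,dy\,dz\le C\int q^3\,dx.\tag{7.3}$$

For distinct points we have
$$g^{[2]}(x,y,z)^2=K(x,y)K(x,z)+K(y,x)K(y,z)+K(z,x)K(z,y).$$
This is checked by replacing $g$ with its quadratic interpolant at $x,y,z$. Integrate it against $q(x)q(y)q(z)$ over the set where all three distances exceed $\varepsilon$. The result is $3\int(T_\varepsilon q)^2q\,dx$, up to an integral over $|y-z|\le\varepsilon<|x-y|,|x-z|$. On that set $|x-y|\le2|x-z|$, so this correction is at most
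$$C\iint_{|x-y|>\varepsilon}\frac\varepsilon{|x-y|^2}\,q(x)\,q(y)\Big(\frac1\varepsilon\int_{|z-y|\le\varepsilon}q(z)\,dz\Big)dx\,dy.$$
By the inequalities of Hölder and Young, this is at most $C\int q^3dx$. Calderón's theorem with $p=3$ bounds the main term. Letting $\varepsilon\to0$ proves (7.3). ∎

**Lemma 7.3.** *Let $f$ be a coefficient, $0<h\le t\le u\le\min(t+h,1)$, and $Y\in\mathcal A_t^{sa}$. Then*
$$\|R_f(t,u,Y)\|_2\le C\big(\|X_t-Y\|_2+h/\sqrt t\big).$$

*Proof.* Put $\omega=t^{-1/2}$, $r=h\omega\le1$ and $\delta=\|X_t-Y\|_2$. Let $g$ be a mollification of $f$ at scale $r$. Then $|f-g|\le Cr$ and $|g^{(m)}|\le Cr^{1-m}$ for $m=1,2,3$. By (3.2), (2.2) and (7.1),
$$\|R_f(t,u,Y)\|_2^2\le C\Big(\delta^2+h^2\omega^2+h\sup_{t\le v\le u}\|\sigma_g[X_v]-\sigma_f[Y]\|_2^2\Big).\tag{7.4}$$

*Step 1: consistency.* We show that
$$\|\sigma_g[X_v]-\sigma_g[X_t]\|_2^2\le Ch\omega^2.\tag{7.5}$$
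Change one tensor leg at a time and use Lemma 4.2 with $p=2$. It then suffices to prove, for $\tau\in\{t,v\}$,
$$\int s(x)^2\|g_x(X_v)-g_x(X_t)\|_2^2\,\mu_\tau(dx)\le Ch\omega^2.\tag{7.6}$$
Apply (3.2) to $g_x$. By (7.2), the martingale part contributes at most $Ch\omega^2$.

At any time in $[t,v]$, omitted from the notation, the drift is
$$\begin{aligned}\mathcal Lg_x(y)={}&(a(y)+H_r(y))\,g_x'(y)+\int_{|y-z|\le r}g_x^{[2]}(y,y,z)\,\sigma(y,z)^2\mu(dz)\\&-\int_{|y-z|>r}\frac{g_x(y)-g_x(z)}{(y-z)^2}\,\sigma(y,z)^2\mu(dz).\end{aligned}$$
Let $|\cdot|_{\mathcal H}$ be the norm of $L_2(s^2\mu_\tau)$ in the variable $x$. Lemma 4.1 and (3.5) give
$$|g_x'(y)|_{\mathcal H}+r\,|g_x^{[2]}(y,y,z)|_{\mathcal H}\le C\sqrt{\omega/r},\qquad|g_x(y)-g_x(z)|_{\mathcal H}\le C\sqrt{\omega|y-z|}.$$
By Minkowski's inequality and (3.5) with $\beta=3/2$,
$$|\mathcal Lg_x(y)|_{\mathcal H}\le C\sqrt{\omega/r}\,\big(\omega+|H_r(y)|\big).$$
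By (7.1), the drift therefore contributes at most $Ch^2\omega^3/r=Ch\omega^2$ to (7.6). This proves (7.5).

*Step 2: stability.* For real $x,x',y,y'$ put $r_x=r+|x-x'|$ and $r_y=r+|y-y'|$. We have
$$\begin{aligned}(x-y)\big(g^{[1]}(x,y)-f^{[1]}(x',y')\big)={}&\big(g(x)-f(x')\big)-\big(g(y)-f(y')\big)\\&-\big((x-x')-(y-y')\big)f^{[1]}(x',y').\end{aligned}$$
The right side is $O(r_x+r_y)$, and both divided differences are bounded. Hence
$$|\sigma_g(x,y)-\sigma_f(x',y')|\le C|\sigma(x,y)|\Big(\frac{r_x}{|x-y|+r_x}+\frac{r_y}{|x-y|+r_y}\Big)+C\big(|x-x'|+|y-y'|\big).$$
Square this and integrate against $\pi_{X_t,Y}(dx,dx')\,\pi_{X_t,Y}(dy,dy')$. By (3.5), the term containing $r_x$ contributes at most $C\omega\int r_x\,d\pi_{X_t,Y}\le C\omega(r+\delta)$. The term containing $r_y$ is symmetric. Thus
$$\|\sigma_g[X_t]-\sigma_f[Y]\|_2^2\le C\big(\omega(r+\delta)+\delta^2\big).$$
Insert this and (7.5) into (7.4), and use $h\omega\delta\le h^2\omega^2+\delta^2$. ∎

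*Proof of Theorem 7.1.* We apply Lemma 5.2 with $p=2$ and $\beta_k=h_k/\sqrt{t_{k+1}}$. If $h_k\le t_k$, its hypothesis follows from Lemma 7.3 and $t_{k+1}\le2t_k$. If $h_k>t_k$, then $\sqrt{h_k}\le\sqrt2\beta_k$, and the trivial bound $\|R_f\|_2\le C(\delta_k+\sqrt{h_k})$ suffices.

On the uniform grid the $k$th summand equals $L^{-2}/(k+1)$. On the graded grid it is at most $8(k+1)/L^4$. ∎

## 8 Lower Bounds and Examples

Let $\vartheta:(0,\infty)\to(0,\infty)$ be nondecreasing and concave with $\vartheta(1)=1$. Then $\vartheta(y)/y$ is nonincreasing, and
$$f(x)=\int_0^{|x|}\vartheta(y)\,dy$$
is convex. Fix $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-4,4]$. We consider
$$dX_t=b(X_t)\,dW_t\,b(X_t),\qquad X_0=0,\qquad b=1+\varepsilon\chi f.\tag{8.1}$$
The function $\chi f$ is bounded and Lipschitz, uniformly in $\vartheta$.

**Definition 8.1.** A *quadratic martingale method* is an adapted sequence $(\bar X_k)$ with $\bar X_0=0$ whose increments $\bar X_{k+1}-\bar X_k$ have two properties:

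1. They are orthogonal to $\mathcal A_{t_k}$ in $L_2(\varphi)$.
2. They lie in the $L_2$-closed span of the elements $A_0$, $A_0S_1A_1$ and $A_0S_1A_1S_2A_2$, where $A_j\in\mathcal A_{t_k}$ and $S_1,S_2$ are increments of $W$ within $[t_k,t_{k+1}]$.

For (8.1), the Euler–Maruyama method and both versions of the Milstein method are of this kind. The $A_j$ may depend on the whole past and on the equation.

**Theorem 8.2.** *There are constants $\varepsilon,c_0>0$ such that, for every $\vartheta$ as above, every grid and every quadratic martingale method, the solution of (8.1) satisfies*
$$\|X_1-\bar X_L\|_2^2\ge c_0\sum_{k=0}^{L-1}\frac{h_k^3}{t_{k+1}}\,\vartheta\big(\sqrt{t_{k+1}}\big)^2.$$

*Proof. Step 1: test elements.* Fix $t=t_k<u\le t_{k+1}$. Put $h=u-t$, $S=W_u-W_t$, and
$$P_0=1,\qquad P_1=S,\qquad P_2=S^2-h,\qquad P_3=S^3-2hS.$$
These are the Chebyshev polynomials of $S$, and $\|P_m\|_2^2=h^m$.

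Consider a word $w=A_0S_1A_1\cdots S_nA_n$, where $A_j\in\mathcal A_t$ and the $S_j$ are increments after time $t$. For $1\le m\le3$,
$$\varphi(P_mw)=\sum_{j_1<\dots<j_m}\ \prod_{l=1}^m\varphi(SS_{j_l})\prod_{l=0}^m\varphi(w_l),\tag{8.2}$$
where $w_0,\dots,w_m$ are the pieces left after deleting $S_{j_1},\dots,S_{j_m}$. For $m=1$ this is the integration by parts formula for semicircular elements [20]. The other cases follow from it by induction, using $P_{m+1}=SP_m-hP_{m-1}$. In particular, $P_3(t_{k+1})$ is orthogonal to $\bar X_{k+1}-\bar X_k$.

*Step 2: convexity.* We show that, for small $\varepsilon$,
$$\varphi(f(X_u)P_2)\ge c_1h^2\,\frac{\vartheta(\sqrt u)}{\sqrt u}.\tag{8.3}$$
Let $B=b(X_t)\ge1$ and $Y=X_t+BSB$. By (2.1) and (2.2),
$$\|X_u-W_u\|+\|Y-W_u\|\le C\varepsilon\sqrt u,\qquad\|X_u-Y\|_2\le C\varepsilon h.\tag{8.4}$$
Take $C\varepsilon\le1/10$. Then the spectra of $X_u$ and $Y$ lie in $[-3,3]$. The quantiles of the distribution $\mu_Y$ are within $\sqrt u/10$ of those of $W_u$. So $\mu_Y$ gives mass at least an absolute positive constant to each of
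$$I_-=\sqrt u\,[-3,-1],\qquad I_0=\sqrt u\,[-\tfrac12,\tfrac12],\qquad I_+=\sqrt u\,[1,3].$$

Define measures $m_j(I)=\varphi(B^j1_I(Y))$ for $j=1,2$. Since $B\ge1$, we have $m_j\ge\mu_Y$. Applying (8.2) with $m=2$ to the powers of $Y$ gives
$$\varphi(g(Y)P_2)=h^2\iiint g^{[2]}(x,y,z)\,m_1(dx)\,m_2(dy)\,m_1(dz).$$
This holds for polynomials $g$, and hence for $g\in C^2$. For convex $g$ the integrand is nonnegative, so restricting to $I_-\times I_0\times I_+$ gives a lower bound. By mollification, this lower bound also holds for $g=f$.

For $y\in I_0$ and $z\in I_+$ we have
$$f(z)-f(y)\ge f(\sqrt u)-f(\sqrt u/2)\ge\tfrac14\sqrt u\,\vartheta(\sqrt u),$$
and so $f^{[1]}(y,z)\ge\vartheta(\sqrt u)/14$. By symmetry, $f^{[1]}(x,y)\le-\vartheta(\sqrt u)/14$ for $x\in I_-$. Thus $f^{[2]}\ge\vartheta(\sqrt u)/(42\sqrt u)$ on $I_-\times I_0\times I_+$, and
$$\varphi(f(Y)P_2)\ge2c_1h^2\,\vartheta(\sqrt u)/\sqrt u$$
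with an absolute constant $c_1>0$. By (8.4), replacing $Y$ with $X_u$ changes the left side by at most $C\varepsilon h^2$. Since $\vartheta(\sqrt u)/\sqrt u\ge1$, (8.3) follows for small $\varepsilon$.

*Step 3: summation.* Itô's formula gives $dP_3=(P_2\otimes1+P_1\otimes P_1+1\otimes P_2)\#dW_u$. By the polarized Itô isometry,
$$\varphi\big((X_{t_{k+1}}-X_{t_k})P_3(t_{k+1})\big)=\int_{t_k}^{t_{k+1}}\Big(2\varphi(b(X_u))\,\varphi(b(X_u)P_2)+\varphi(b(X_u)P_1)^2\Big)du .$$
Here $\varphi(b(X_u))\ge1$ and $\varphi(b(X_u)P_2)=\varepsilon\varphi(f(X_u)P_2)$. By (8.3) and the monotonicity of $\vartheta(y)/y$, the integral is at least
$$\tfrac23c_1\varepsilon\,h_k^3\,\vartheta(\sqrt{t_{k+1}})/\sqrt{t_{k+1}}.\tag{8.5}$$
The increments of $X_{t_k}-\bar X_k$ are mutually orthogonal. By Step 1 and the Cauchy–Schwarz inequality, the $k$th increment has $L_2$ norm at least (8.5) divided by $h_k^{3/2}$. Summing the squares proves the theorem. ∎

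### 8.1 A Lipschitz Example

Take $\vartheta\equiv1$, so that $b(x)=1+\varepsilon|x|$ on $[-4,4]$. Theorems 7.1 and 8.2, together with $\sum_kh_k^3\ge L^{-2}$, give the exact error.

**Corollary 8.3.** *For this equation the Milstein method satisfies, uniformly over all grids,*
$$\|X_1-\bar X_L\|_2^2\asymp\sum_{k=0}^{L-1}\frac{h_k^3}{t_{k+1}},$$
*and no quadratic martingale method is better by more than a constant factor. The error is of exact order $\sqrt{\log L}/L$ on the uniform grid. Its infimum over grids with $L$ steps is of exact order $1/L$.*

### 8.2 An Operator Lipschitz Example

**Corollary 8.4.** *There is a bounded Lipschitz function $b$, continuously differentiable and locally operator Lipschitz, with the following property. On the uniform grid, every quadratic martingale method for (8.1) satisfies*
$$\|X_1-\bar X_L\|_p\ge\frac{c_2\sqrt{\log L}}{L\,(\log\log L)^3}\qquad(2\le p\le\infty,\ L\ge16),$$
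*with $c_2>0$. In particular, the Milstein method does not have order $\gamma=1$ in these norms.*

*Proof.* Take
$$\vartheta(y)=\zeta(3)^{-1}\sum_{n\ge1}n^{-3}y^{2^{-n}}.$$
Then $\vartheta(0+)=0$, so $b\in C^1$. Keeping one term with $2^n\asymp\log L$ gives $\vartheta(L^{-1/2})\ge C^{-1}(\log\log L)^{-3}$. The sum in Theorem 8.2 is at least $L^{-2}\vartheta(L^{-1/2})^2\log L$, which gives the stated bound.

It remains to show that $f$ is locally operator Lipschitz. By scaling and summation over $n$, it suffices to prove that $|x|^{1+\beta}$ with $\beta=2^{-n}$ has operator Lipschitz constant $O(n)$ on $[-1,1]$. We use three standard facts (see [1]):

- This constant is at most the Schur multiplier norm of the divided difference.
- A positive semidefinite kernel has multiplier norm equal to the supremum of its diagonal.
- A kernel $\psi(\log(x/y))$ has multiplier norm at most $C\|\hat\psi\|_1$, a quantity unchanged by dilations of $\psi$.

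The row and the column at $0$ have bounded multiplier norm. For arguments of equal sign and with moduli $x,y\in(0,1]$, the divided difference is, up to sign,
$$\frac{x^{1+\beta}-y^{1+\beta}}{x-y}=x^\beta+y^\beta-xy\,\frac{y^{\beta-1}-x^{\beta-1}}{x-y}.$$
The subtracted kernel is positive semidefinite, because $-x^{\beta-1}$ is operator monotone. Its diagonal is at most $1$.

For arguments of opposite sign, the divided difference is, up to sign, the difference between the following kernel and its transpose:
$$\frac{x^{1+\beta}}{x+y}=x^\beta-\frac{x^\beta y^\beta}{x^\beta+y^\beta}+\frac{x^\beta}2\Big(\tanh\frac\theta2-\tanh\frac{\beta\theta}2\Big),\qquad\theta=\log\frac xy .$$
The kernel $x^\beta y^\beta/(x^\beta+y^\beta)$ is positive semidefinite with diagonal at most $1/2$. The bracket telescopes into $n$ dilates of the Schwartz function $\tanh(\theta/2)-\tanh(\theta/4)$. The total multiplier norm is therefore $O(n)$. ∎

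**Remark 8.5.** The same example limits Theorem 6.1 of [18], whose approximate Milstein terms $\bar m_k$ need not be quadratic. On the uniform grid, suppose that $\bar m_k\in\mathcal A_{t_{k+1}}$ is orthogonal to $\mathcal A_{t_k}$. Suppose also that it satisfies the consistency condition of that theorem,
$$\|m_k-\bar m_k\|^2\le CL^{-1}\|X_{t_k}-\bar X_k\|^2+CL^{-3},$$
where $m_k$ is the exact Milstein term at $X_{t_k}$. Since $m_k$ is orthogonal to $P_3(t_{k+1})$, Step 3 above bounds the sum in Theorem 8.2 by
$$C\|X_1-\bar X_L\|_2^2+C\sum_k\|m_k-\bar m_k\|^2\le C\max_k\|X_{t_k}-\bar X_k\|^2+CL^{-2}.$$
For the coefficient of Corollary 8.4, no such method has order one in operator norm.
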